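\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}{\operatorname{val}}

\title{\LARGE\bf Reinforcement Learning with Expected Conditional Risk:\\ All Law-Invariant Coherent Measures and Tight Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected Conditional Risk Measures (ECRMs) are time-consistent objectives for risk-averse Markov Decision Processes (MDPs). When the one-step measure mixes the mean with one conditional value-at-risk (CVaR), Yu and Shen showed that the problem has a risk-neutral form whose Bellman operator is a contraction. We extend their theorem to every law-invariant coherent one-step measure and prove that the associated Q-learning iteration converges. We then determine the cost of solving the Bellman equation. For every spectral measure, however many CVaR levels it mixes, policy iteration is exact and strongly polynomial at a fixed discount factor $\gamma$. For arbitrary measures, we find a policy with normalized error $\epsilon$ in time $2^{O(\sqrt{L/\epsilon})}$ times a polynomial, where $L=\log_2\frac{1}{(1-\gamma)\epsilon}$. This exponent is optimal up to a constant factor: unconditionally for the number of evaluations of the risk measure when $L\le1/\epsilon$, and for running time under the Gap Exponential Time Hypothesis. Exact optimization is already NP-hard for the minimum of two spectral measures.
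\end{abstract}

\section{INTRODUCTION}
Many planning problems ask an agent to act repeatedly in a random environment. They are usually modeled as Markov Decision Processes (MDPs) \cite{puterman} and, if the dynamics are unknown, solved by reinforcement learning (RL). An expected reward says little about bad outcomes, so applications that need reliability often replace it by a coherent risk measure \cite{artzner}.

There are several ways to do this over time. A \emph{static} criterion applies one risk measure to the total reward; Ref.\ \cite{bauerle} treats spectral measures in this way. A \emph{recursive} criterion applies a one-step measure to the whole continuation value \cite{ruszczynski}, and recent learning guarantees for such criteria appear in \cite{mortensen}. We study a third criterion, the \emph{expected conditional risk measure} (ECRM) of \cite{homem}, which sums the expected one-step risks of the individual rewards.

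Yu and Shen \cite{yushen} brought ECRMs to discounted MDPs and proved their time consistency. For a mixture of the mean and one conditional value-at-risk (CVaR), they turned the threshold in the CVaR formula of \cite{rockafellar} into an extra action. This produces a risk-neutral MDP, and their Theorem 2 states that its Bellman operator is a contraction. Refs.\ \cite{yuying1,yuying2} established global convergence of policy gradient methods for the same one-step measure. In multistage stochastic programming, Ref.\ \cite{khatami} derived Bellman equations for particular quantile and deviation measures. The threshold method has two limits. A mixture of $k$ CVaRs needs $k$ thresholds, so the augmented model grows exponentially with $k$. Moreover, some coherent measures have no formula of the required kind. We know of no earlier contraction theorem or complexity bound for ECRM-based MDPs that covers all spectral measures, or all law-invariant coherent ones.

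Our contributions remove both limits. First, we give a risk-neutral Bellman operator for every law-invariant coherent measure by adding a second, minimizing player. It is a contraction, its fixed point yields the optimal ECRM value, and it supports Q-learning (Theorems \ref{thm:contraction} and \ref{thm:learning}). Second, we solve the problem exactly for every spectral measure, in a number of operations that does not depend on the number of CVaR levels (Theorem \ref{thm:spectral}). Third, we give an approximation scheme for all law-invariant coherent measures and show that its exponent cannot be improved (Theorems \ref{thm:upper} and \ref{thm:lower}).

\section{Preliminaries}
\subsection{Markov Decision Processes}
Let $\mathcal S$ be a finite state set, with a finite nonempty action set at each state. Let $\mathcal Z$ be the set of state-action pairs and $n=|\mathcal Z|$. A pair $z$ earns a deterministic reward $r(z)\in[0,1]$ and leads to a state with law $P_z$. The initial state is $s_1$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $z_t=(s_t,a_t)$, $r_t=r(z_t)$ and $z_{[1,t]}=(z_1,\ldots,z_t)$. Unmarked norms are supremum norms.

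Policies may be randomized and history dependent. A \emph{rule} $d$ assigns to each state $s$ a law $d(\cdot|s)$ on its actions. A \emph{one-step-memory policy} consists of a first action and a family of rules $\sigma=(\sigma_z)_{z\in\mathcal Z}$. It draws $a_{t+1}$ from $\sigma_{z_t}(\cdot|s_{t+1})$.

\subsection{Law-Invariant Coherent Risk Measures}
\begin{definition}
A real functional $\rho$ on the bounded rewards of a standard atomless probability space is \emph{coherent} if it is monotone, concave and positively homogeneous, and $\rho(X+c)=\rho(X)+c$ for constants $c$. It is \emph{law invariant} if $\rho(X)$ depends only on the law $\mu$ of $X$, in which case we also write $\rho(\mu)$.
\end{definition}

Every $\rho$ below has these properties. Let $\mathcal M$ be the set of finitely supported laws on $[0,1]$, and let $\mathcal U$ be the convex cone of continuous, nondecreasing, concave functions on $[0,1]$. Put $\mu(u)=\int u\,d\mu$, and define the shortfall function $G_\mu(\eta)=\int[\eta-x]_+\,\mu(dx)$. We write $\mu\succeq\nu$ if $G_\mu\le G_\nu$ on $\mathbb R$. On $\mathcal M$, this is equivalent to $\mu(u)\ge\nu(u)$ for all $u\in\mathcal U$. We use the following standard fact \cite[Sec.\ 4.5]{follmer}, \cite{jouini}:
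\begin{equation}\label{eq:ssd}
\mu\succeq\nu\quad\Longrightarrow\quad\rho(\mu)\ge\rho(\nu).
\end{equation}

\begin{lemma}\label{lem:shift}
Let $\mu,\nu\in\mathcal M$ and $c\ge0$. If $G_\mu(\eta)\le G_\nu(\eta+c)$ for all $\eta\in[0,1]$, then $\rho(\mu)\ge\rho(\nu)-c$. The hypothesis holds whenever $\mu\le(1+c)\nu$ as measures.
\end{lemma}
\proof
The inequality extends to all real $\eta$, because its left side vanishes for $\eta\le0$ and both sides have slope one for $\eta\ge1$. Its right side is the shortfall function of $\nu$ shifted down by $c$, so \eqref{eq:ssd} applies. The last claim follows from $(1+c)[\eta-x]_+\le[\eta+c-x]_+$ for $\eta,x\in[0,1]$.
\endproof

A \emph{spectral} measure \cite{acerbi} is a mixture of CVaRs. On $\mathcal M$ it has the form
\begin{equation}\label{eq:spectral}
\rho(\mu)=1-\int_0^1 g\big(\mu[0,\eta]\big)\,d\eta,
\end{equation}
where the distortion $g$ is concave and nondecreasing with $g(0)=0$ and $g(1)=1$. Every such $g$ defines a law-invariant coherent measure, and a minimum of such measures is again law invariant and coherent. The measure used in \cite{yushen} has $g(p)=(1-\lambda)p+\lambda\min\{p/\alpha,1\}$.

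\subsection{Expected Conditional Risk Measures}
The ECRM value of a policy $\pi$ is
\begin{equation}\label{eq:ecrm}
\F^\pi=\E[r_1]+\sum_{t\ge1}\gamma^t\,\E\big[\rho(r_{t+1}\mid z_{[1,t]})\big],
\end{equation}
where $\rho$ is applied to the conditional law. For deterministic policies this is the objective of \cite{yushen}, with a general one-step measure. Let $\F^*=\sup_\pi\F^\pi$. Since $(1-\gamma)\F^\pi\in[0,1]$, we call $\pi$ \emph{$\epsilon$-optimal} if $(1-\gamma)(\F^*-\F^\pi)\le\epsilon$.

\section{Risk-Averse RL via Law-Invariant Coherent Risk Measures}
The reduction in \cite{yushen} starts from a formula $\rho(\mu)=\max_\eta\{c_\eta+\mu(u_\eta)\}$. Any such formula makes $\rho$ convex as a function of the law, and coherence does not imply this. For example, the coherent mean-semideviation $\E X-\E[\E X-X]_+$ takes the values $9/32$ and $17/32$ at $\frac34\delta_{1/2}+\frac14\delta_0$ and $\frac34\delta_{1/2}+\frac14\delta_1$, but $14/32$ at their midpoint. This is also why we allow randomized policies; see \cite{delage} for the benefits of randomization under risk aversion.

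We begin with a one-step problem. Given a law $p$ on states and a rule $d$, let $\E_{p,d}$ denote expectation under $p(s)d(a|s)$, and let $\mu_{p,d}$ be the resulting law of $r(s,a)$. For $W\in\mathbb R^{\mathcal Z}$, define
\begin{equation}\label{eq:B}
B_d(p,W)=\rho(\mu_{p,d})+\gamma\E_{p,d}[W],\qquad B(p,W)=\max_d B_d(p,W).
\end{equation}
The maximum exists. Indeed, if $d_k\to d$ and $c>0$, then $\mu_{p,d}\le(1+c)\mu_{p,d_k}$ for large $k$. By Lemma \ref{lem:shift}, the objective is therefore upper semicontinuous on the compact set of rules.

The maps $\mathcal BW(z)=B(P_z,W)$ and $\mathcal B_\sigma W(z)=B_{\sigma_z}(P_z,W)$ are monotone, and adding a constant $c$ to $W$ adds $\gamma c$ to the result. Hence they are $\gamma$-contractions. We denote their fixed points by $W^*$ and $W^\sigma$; they satisfy $0\le W^\sigma\le W^*\le H$.

The map $\mathcal B$ couples the decisions at all successor states and is nonlinear in $P_z$, so one sampled transition does not give an unbiased estimate of it. To decouple the states, we let the decision maker announce a benchmark law $\nu$, and let an opponent test it with a utility $u$. For $q:\mathcal U\to\mathbb R$, put
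\[
\val q=\sup_{\nu\in\mathcal M}\ \inf_{u\in\mathcal U}\ \{\rho(\nu)-\nu(u)+q(u)\}.
\]
Representations of risk measures through benchmarks appear in \cite{mao}. Utilities were introduced as multipliers for dominance constraints in \cite{dentcheva}, and used in constrained MDPs in \cite{haskell}.

\begin{lemma}\label{lem:minimax}
If $q(u)=\sum_s p(s)\max_a\{u(r(s,a))+\gamma W(s,a)\}$, then $\val q=B(p,W)$.
\end{lemma}
\proof
We have $q(u)=\max_d\{\mu_{p,d}(u)+\gamma\E_{p,d}[W]\}$. The expression in braces is continuous and affine in each of $d$ and $u$, the rules form a compact convex set, and $\mathcal U$ is convex. For fixed $\nu$, Sion's minimax theorem \cite{sion} gives
\[
\inf_u\{q(u)-\nu(u)\}=\sup_d\Big\{\gamma\E_{p,d}[W]+\inf_u\big(\mu_{p,d}(u)-\nu(u)\big)\Big\}.
\]
As $\mathcal U$ is a cone, the last infimum is $0$ if $\mu_{p,d}\succeq\nu$ and $-\infty$ otherwise. Thus $\val q$ is the supremum of $\rho(\nu)+\gamma\E_{p,d}[W]$ over all $(\nu,d)$ with $\mu_{p,d}\succeq\nu$. By \eqref{eq:ssd}, the best benchmark for a given $d$ is $\nu=\mu_{p,d}$.
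\endproof

\begin{definition}
The risk-averse Bellman operator acts on functions $Q:\mathcal Z\times\mathcal U\to\mathbb R$ by
\begin{equation}\label{eq:T}
\mathcal TQ(z,u)=\E_{s'\sim P_z}\Big[\max_{a'}\big\{u(r(s',a'))+\gamma\val Q\big((s',a'),\cdot\big)\big\}\Big].
\end{equation}
Its domain $\mathcal Q$ consists of the functions at finite supremum distance from $Q_0(z,u)=\E_{s'\sim P_z}[\max_{a'}u(r(s',a'))]$.
\end{definition}

This is the operator of a risk-neutral turn-based game with augmented actions $\nu$ and $u$ and stage reward $\rho(\nu)-\nu(u)+u(r(s',a'))$.

\begin{theorem}\label{thm:contraction}
For every law-invariant coherent $\rho$, the operator $\mathcal T$ is a $\gamma$-contraction of the complete metric space $\mathcal Q$. Its fixed point satisfies $\val Q^*(z,\cdot)=W^*(z)$ for all $z$, and
\begin{equation}\label{eq:optimal}
\F^*=\max_a\{r(s_1,a)+\gamma W^*(s_1,a)\}.
\end{equation}
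A maximizing first action, followed by any $\sigma$ with $\mathcal B_\sigma W^*=W^*$, is optimal among all policies.
\end{theorem}
\proof
Write $W_Q(z)=\val Q(z,\cdot)$. Lemma \ref{lem:minimax} gives $W_{Q_0}=\mathcal B0$, which is finite. Suprema and infima are nonexpansive, so $W_Q$ is finite on $\mathcal Q$ and $\|W_Q-W_{Q'}\|\le\|Q-Q'\|$. From \eqref{eq:T},
\[
\|\mathcal TQ-Q_0\|\le\gamma\|W_Q\|<\infty,\qquad
\|\mathcal TQ-\mathcal TQ'\|\le\gamma\|W_Q-W_{Q'}\|\le\gamma\|Q-Q'\|.
\]
This proves the contraction property. Lemma \ref{lem:minimax} also gives $W_{\mathcal TQ}=\mathcal BW_Q$, whence $W_{Q^*}=W^*$.

After a history $z_{[1,t]}$, any policy chooses its next action by some rule. Consequently,
\[
W^*(z_t)\ge\rho(r_{t+1}\mid z_{[1,t]})+\gamma\E[W^*(z_{t+1})\mid z_{[1,t]}].
\]
Multiply by $\gamma^t$, take expectations and sum over $t\ge1$. Since $W^*$ is bounded, this yields $\F^\pi\le\E[r_1+\gamma W^*(z_1)]$. Every inequality is an equality for the stated policy, which exists because the maximum in \eqref{eq:B} is attained.
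\endproof

The same summation shows that a one-step-memory policy has value $r(z_1)+\gamma W^\sigma(z_1)$. The proof also covers time-dependent measures $\rho_t$ if $t$ is included in $z$.

To recover the operator of \cite{yushen}, take their measure and put $u_\eta(x)=(1-\lambda)x-\frac\lambda\alpha[\eta-x]_+$. Then $\rho(\mu)=\max_\eta\{\lambda\eta+\mu(u_\eta)\}$, so $\val q=\max_\eta\{\lambda\eta+q(u_\eta)\}$ for every $q$ as in Lemma \ref{lem:minimax}. The opponent disappears, and their action value at $(s,\eta,a,\eta')$ is $u_\eta(r(s,a))+\gamma\lambda\eta'+\gamma Q((s,a),u_{\eta'})$.

Because \eqref{eq:T} is an expectation over one transition, it leads to Algorithm \ref{alg:Q}. The function $Q(z,\cdot)$ can be stored as a weighted list of samples; see \eqref{eq:list}. We assume that $\val$ is evaluated exactly.

\begin{algorithm}[ht]
\caption{Risk-averse Q-learning for a law-invariant coherent measure.}\label{alg:Q}
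\begin{algorithmic}[1]
\STATE Set $Q=0$ and $W=0$.
\LOOP
\STATE Visit a pair $z$, for the $j$th time, and observe a fresh sample $s'\sim P_z$.
\STATE For all $u$, set $Q(z,u)\leftarrow(1-\omega_j)Q(z,u)+\omega_j\max_a\{u(r(s',a))+\gamma W(s',a)\}$.
\STATE Set $W(z)\leftarrow\val Q(z,\cdot)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learning}
Suppose that every pair is visited infinitely often, and that the deterministic step sizes satisfy $\omega_1=1$, $\omega_j\in(0,1]$, $\sum_j\omega_j=\infty$ and $\sum_j\omega_j^2<\infty$. Then $W\to W^*$ almost surely, for every law-invariant coherent $\rho$.
\end{theorem}
\proof
Fix $z$. Let $s^i$ and $W^i$ be the sample and the vector used at its $i$th visit. After $j$ visits,
\begin{equation}\label{eq:list}
Q(z,u)=\sum_{i\le j}\omega_{ij}\max_a\{u(r(s^i,a))+\gamma W^i(s^i,a)\},\qquad
\omega_{ij}=\omega_i\prod_{l=i+1}^j(1-\omega_l).
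\end{equation}
The weights sum to one, and $\omega_{ij}\to0$ for each fixed $i$. Apply Lemma \ref{lem:minimax} with the samples regarded as distinct states. By induction, all iterates satisfy $0\le W\le H$.

Let $\hat p_j=\sum_i\omega_{ij}\delta_{s^i}$. Replacing each $W^i$ in \eqref{eq:list} by $W^*$, and using Lemma \ref{lem:minimax} and the nonexpansiveness of $\val$, we obtain
\begin{equation}\label{eq:track}
|W(z)-B(\hat p_j,W^*)|\le\gamma\sum_{i\le j}\omega_{ij}\|W^i-W^*\|.
\end{equation}
The vector $\hat p_j$ is a Robbins--Monro average of independent samples from $P_z$, so it converges to $P_z$ almost surely \cite[Ch.\ 4]{bertsekas}. Its support lies in that of $P_z$. For each $c>0$ we therefore eventually have both $\hat p_j\le(1+c)P_z$ and $P_z\le(1+c)\hat p_j$. Lemma \ref{lem:shift} then gives, for every rule $d$,
\[
|B_d(\hat p_j,W^*)-B_d(P_z,W^*)|\le c+H\|\hat p_j-P_z\|_1.
\]
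Thus $B(\hat p_j,W^*)\to W^*(z)$. By \eqref{eq:track}, the finite number $e=\limsup\|W-W^*\|$ satisfies $e\le\gamma e$, so $e=0$.
\endproof

\section{Complexity of Solving the Risk-Averse Bellman Equation}
Contraction alone does not give an efficient method, since each update must solve the nonconcave problem \eqref{eq:B}. We now assume that the MDP is given by rational data and study the total cost.

\subsection{An Exact Algorithm for Spectral Measures}
\emph{Policy iteration} starts from a family $\sigma^0$ of deterministic rules. Given $\sigma^k$, it solves the linear system for $W^{\sigma^k}$ and stops if $\mathcal BW^{\sigma^k}=W^{\sigma^k}$. Otherwise it chooses deterministic rules $\sigma^{k+1}$ attaining $\mathcal BW^{\sigma^k}$.

Ye's bound \cite{ye} for this method grows with the number of actions, and here the actions are the exponentially many rules. Refs.\ \cite{asadi,zhong} overcame a similar obstacle for robust MDPs. Our tool is the submodularity of spectral measures, which characterizes them among law-invariant coherent measures \cite{wangyu}. We combine it with the approximation of submodular functions by directed cuts in \cite{devanur}. A related bound on geometric sequences of submodular values appears in \cite{goemans}.

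\begin{theorem}\label{thm:spectral}
Let $\rho$ be spectral with distortion $g$. Policy iteration finds an optimal policy, which is deterministic, after at most $n^3(1+H\ln(Hn^2))$ improvements. Each improvement takes $\mathrm{poly}(n)$ arithmetic operations and evaluations of $g$. If $g$ maps rationals to rationals in polynomial time, then the method is strongly polynomial for fixed $\gamma$, counting an evaluation as one operation. In that case the problem is also solvable in polynomial time when $\gamma$ is given in binary.
\end{theorem}
\proof
\emph{One improvement.} By \eqref{eq:spectral}, $B_d(P_z,W)$ is convex in $d$, so a deterministic rule maximizes it. Number the actions at each state $1,2,\ldots$ by nondecreasing reward. Identify a deterministic rule with the set $U_d=\{(s,a):a\le d(s)\}$. These sets form a family $\mathcal L$ closed under union and intersection, and
\[
-B_d(P_z,W)=-1+\int_0^1g\big(P_z(D_\eta(d))\big)\,d\eta-\gamma\sum_sP_z(s)W(s,d(s)),
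\]
where $D_\eta(d)=\{s:r(s,d(s))\le\eta\}$. The map $U_d\mapsto D_\eta(d)$ exchanges unions and intersections. A concave function of a nonnegative additive set function is submodular, and the last sum is modular. Hence $-B_d(P_z,W)$ is submodular on $\mathcal L$. The integral is a sum of at most $n+1$ terms. A submodular function on such an explicitly described lattice of sets can be minimized in strongly polynomial time \cite{schrijver}.

\emph{The gaps lie on few scales.} The function $\Delta_z(U_d)=W^*(z)-B_d(P_z,W^*)$ is nonnegative and submodular. Its value at a union or an intersection is therefore at most the sum of its values at the two sets. Add a dummy element $*$ that belongs to no set of $\mathcal L$. For $i\in\mathcal Z$ and $j\in\mathcal Z\cup\{*\}$, let $U_{ij}$ minimize $\Delta_z$ among the sets of $\mathcal L$ that contain $i$ and omit $j$, if there are any. Put $c_{zij}=\Delta_z(U_{ij})$. There are at most $n^2$ such pairs $(i,j)$. Every $U\in\mathcal L$ is nonempty and equals $\bigcup_{i\in U}\bigcap_{j\notin U}U_{ij}$. Thus
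\begin{equation}\label{eq:scales}
\max_{i\in U,\,j\notin U}c_{zij}\ \le\ \Delta_z(U)\ \le\ n^2\max_{i\in U,\,j\notin U}c_{zij}.
\end{equation}

\emph{Counting improvements.} Let $P^\sigma$ be the transition matrix on $\mathcal Z$ induced by $\sigma$, and let $\Delta^\sigma(z)=\Delta_z(U_{\sigma_z})$. Then $W^*-W^\sigma=(I-\gamma P^\sigma)^{-1}\Delta^\sigma$, so
\[
\|\Delta^\sigma\|\le\|W^*-W^\sigma\|\le H\|\Delta^\sigma\|.
\]
By \eqref{eq:scales}, every positive error $e_k=\|W^*-W^{\sigma^k}\|$ lies in one of at most $n^3$ fixed intervals $[c,Hn^2c]$ with $c>0$. On the other hand, $\mathcal B_{\sigma^{k+1}}W^{\sigma^k}=\mathcal BW^{\sigma^k}\ge W^{\sigma^k}$. Monotonicity gives $W^{\sigma^{k+1}}\ge\mathcal BW^{\sigma^k}$, and hence $e_{k+1}\le\gamma e_k$. Each interval thus contains at most $1+H\ln(Hn^2)$ of the errors. Once $e_k=0$, Theorem \ref{thm:contraction} supplies an optimal policy.

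\emph{Bit complexity.} Under the assumption on $g$, the coefficients of $B_d(P_z,\cdot)$ for deterministic $d$ have polynomial length, and so do the vectors $W^{\sigma^k}$. Finally, $W^*$ is the unique minimizer of $\sum_zW(z)$ subject to $W(z)\ge B_d(P_z,W)$ for all $z$ and all deterministic $d$. Submodular minimization separates these linear constraints, so the ellipsoid method solves the program in polynomial time \cite{gls}.
\endproof

\subsection{An Approximation Scheme for All Measures}
We now access $\rho$ only through an oracle that returns $\rho(\mu)$. For rational $\epsilon\in(0,1/2]$, put $L=\log_2(H/\epsilon)$.

\begin{theorem}\label{thm:upper}
For every law-invariant coherent $\rho$, an $\epsilon$-optimal one-step-memory policy and its value can be computed with $n\,2^{O(\sqrt{L/\epsilon}+L)}$ oracle calls. The running time is $2^{O(\sqrt{L/\epsilon})}$ times a polynomial in $H$, $1/\epsilon$ and the input length. The constants do not depend on $\rho$.
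\end{theorem}

The idea is to guess the integrated quantile function of the optimal reward law and impose it through linear constraints. The square root reflects the metric entropy of convex functions \cite{bronshtein}. A difficulty is that $\rho$ may be sensitive to arbitrarily rare events. We handle these by acting greedily on them, which costs little continuation value.

Set
\[
\delta=1/\lceil6/\epsilon\rceil,\qquad \ell=\lceil\log_2(H/\delta)\rceil,\qquad m=\lceil\sqrt{\ell/\delta}\,\rceil+\ell,\qquad \Gamma=\{0,\delta,2\delta,\ldots,1\},
\]
and let $\alpha_i=(1+m\delta)^{i-m}$ for $0\le i\le m$. Since $\log_2(1+x)\ge\min\{x,1\}$ for $x\ge0$, we have $\alpha_0\le2^{-\ell}\le\delta/H$.

Fix a law $p$ on states. Write $q_X(\alpha)=\min\{x:\Pr(X\le x)\ge\alpha\}$, and let $X^+=\max_ar(s,a)$ with $s\sim p$. A \emph{pattern} is a step function $f$ on $(0,1]$, not necessarily monotone, built as follows.
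\begin{enumerate}
\item Choose $\eta_0\in\Gamma$, and set $f=\min\{q_{X^+},\eta_0\}$ on $(0,\alpha_0]$.
\item Choose integers $0\le k_0\le\cdots\le k_m\le m$.
\item For $1\le i\le m$, cut $(\alpha_{i-1},\alpha_i]$ into $n_i=k_i-k_{i-1}+1$ equal pieces. On each piece, set $f$ equal to either $k_{i-1}/m$ or $(k_i+1)/m$.
\end{enumerate}
There are $\binom{2m+1}{m}\le4^m$ integer sequences, and $\sum_in_i\le2m$. Hence there are at most $(1+1/\delta)16^m$ patterns. For each pattern define
\[
h_f(\eta)=\max_{0\le\alpha\le1}\int_0^\alpha\big(\eta+\delta-f(v)\big)\,dv,
\]
which is computed by checking the breakpoints of $f$, and consider the linear program
\begin{equation}\label{eq:LP}
\max_d\ \E_{p,d}[W]\quad\text{subject to}\quad \E_{p,d}\big[[\eta-r]_+\big]\le h_f(\eta)\quad\text{for all }\eta\in\Gamma.
\end{equation}

\begin{lemma}\label{lem:pattern}
Let $0\le W\le H$. For some pattern, \eqref{eq:LP} is feasible and each of its optimal solutions $\hat d$ satisfies $B_{\hat d}(p,W)\ge B(p,W)-4\delta$.
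\end{lemma}
\proof
Let $d^*$ attain $B(p,W)$. Draw $(s,a)$ from $p$ and $d^*$, and put $X=r(s,a)$, so that $X\le X^+$. Let $c=q_X(\alpha_0)$. Define a rule $d'$ that follows $d^*$, except that it replaces any drawn action of reward below $c$ by a reward-maximizing action. A replacement has probability at most $\alpha_0$, so
\begin{equation}\label{eq:cont}
\E_{p,d'}[W]\ge\E_{p,d^*}[W]-\delta.
\end{equation}
Let $X'$ be the reward after replacement, and put $Y=\max\{X,\min\{X^+,c\}\}$. Then $X\le Y\le X'$. Moreover, $\min\{Y,c\}=\min\{X^+,c\}$ and $\max\{Y,c\}=\max\{X,c\}$. The second identity gives $q_Y\le c$ on $(0,\alpha_0]$. The first then gives $q_Y=\min\{q_{X^+},c\}$ there.

We next construct a pattern whose error $R(\alpha)=\int_0^\alpha(f-q_Y)$ satisfies
\begin{equation}\label{eq:R}
|R(\alpha)|\le\delta\alpha\qquad(0\le\alpha\le1).
\end{equation}
Choosing $\eta_0$ within $\delta$ of $c$ ensures this up to $\alpha_0$. Set $k_i=\lfloor mq_Y(\alpha_i)\rfloor$. On $(\alpha_{i-1},\alpha_i]$, the function $q_Y$ lies between the two permitted values of $f$. Process the pieces from left to right. Use the upper value if $R\le0$ at the start of the piece, and the lower value otherwise. In the first case $R$ is nondecreasing on the piece, and in the second it is nonincreasing. It changes by at most
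\[
\frac{n_i}{m}\cdot\frac{\alpha_i-\alpha_{i-1}}{n_i}=\delta\alpha_{i-1}.
\]
Thus $|R|$ never exceeds the larger of its starting value and $\delta\alpha_{i-1}$, and \eqref{eq:R} follows by induction.

Since $G_Y(\eta)=\max_\alpha\int_0^\alpha(\eta-q_Y)$, inequality \eqref{eq:R} implies
\[
G_Y(\eta)\le h_f(\eta)\le G_Y(\eta+2\delta).
\]
The left inequality and $X'\ge Y$ show that $d'$ is feasible in \eqref{eq:LP}. Hence \eqref{eq:cont} also holds for $\hat d$. For any $\eta\in[0,1]$, rounding up to $\Gamma$ and using the right inequality gives
\[
G_{\mu_{p,\hat d}}(\eta)\le G_Y(\eta+3\delta)\le G_X(\eta+3\delta).
\]
Lemma \ref{lem:shift} yields $\rho(\mu_{p,\hat d})\ge\rho(X)-3\delta$. Adding the two losses proves the lemma.
\endproof

\emph{Proof of Theorem \ref{thm:upper}:}
We use value iteration with monotone updates, as in \cite{sidford}. Start with $W_0=0$ and arbitrary rules $\sigma^0$. In sweep $k$, for each $z$, solve \eqref{eq:LP} with $p=P_z$ and $W=W_k$ for every pattern. Evaluate $B_{\hat d}(P_z,W_k)$ at each solution with one oracle call, and round it down to a multiple of $\delta$. If the best result exceeds $W_k(z)$, store it as $W_{k+1}(z)$ together with its rule. Otherwise keep the old value and rule.

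The sequence $W_k$ is nondecreasing, so induction gives $W_k\le\mathcal B_{\sigma^k}W_k$. It follows that $0\le W_k\le W^{\sigma^k}\le W^*\le H$. Lemma \ref{lem:pattern} gives $W_{k+1}\ge\mathcal BW_k-5\delta$, and therefore
\[
\|W^*-W_k\|\le\gamma^kH+5\delta H.
\]
After $\lceil H\ln(1/\delta)\rceil$ sweeps, this is at most $6\delta H\le\epsilon H$. Choose the first action to maximize $r(s_1,a)+\gamma W_k(s_1,a)$. By \eqref{eq:optimal} and $W^{\sigma^k}\ge W_k$, the resulting policy is $\epsilon$-optimal. Its value is found with $n$ further calls and one linear system. All programs \eqref{eq:LP} have polynomial size, and $16^m=2^{O(\sqrt{L/\epsilon}+L)}$, where $2^{O(L)}$ is polynomial in $H/\epsilon$. \hfill$\blacksquare$

If only deterministic policies are admitted, the same number of oracle calls suffices. Indeed, $d'$ is deterministic whenever $d^*$ is, so one can impose integrality in \eqref{eq:LP}. We do not claim the running time bound for that variant.

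\subsection{Matching Lower Bounds}
When $L>1/\epsilon$, the time in Theorem \ref{thm:upper} is polynomial in $H$, $1/\epsilon$ and the input length. In the remaining range its exponent is optimal, including the factor $\sqrt L$.

For running time we use the Gap Exponential Time Hypothesis (Gap-ETH) \cite{dinur,manurangsi}, in the bounded-occurrence form given by the reduction of \cite{papadimitriou}. It asserts that there are constants $c_0,\zeta>0$ and $D$ with the following property. Consider formulas with $m$ variables, three literals per clause, and between $1$ and $D$ occurrences of each variable. No algorithm running in time $O(2^{c_0m})$ distinguishes the satisfiable formulas from those in which every assignment violates at least a fraction $\zeta$ of the clauses.

\begin{theorem}\label{thm:lower}
The following statements hold for MDPs with at most two actions per state.
\begin{enumerate}
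\item[(a)] There are absolute constants $c,\epsilon_0>0$ such that, for all rational $\gamma\in[1/2,1)$ and $\epsilon\le\epsilon_0$ with $L\le1/\epsilon$, some MDP with $O(\sqrt{L/\epsilon})$ states has the following property. Suppose that, for every law-invariant coherent $\rho$, a randomized algorithm estimates $(1-\gamma)\F^*$ within $\epsilon$, or returns an $\epsilon$-optimal one-step-memory policy, with probability at least $2/3$. Then it makes at least $2^{c\sqrt{L/\epsilon}}$ oracle calls in the worst case.
\item[(b)] Under Gap-ETH, no deterministic algorithm performs either task in time $2^{o(\sqrt{L/\epsilon})}$ times a polynomial in $1/\epsilon$ and the input length. This holds for $\gamma=1/2$ and for measures that can be evaluated in polynomial time from their descriptions.
\item[(c)] Deciding whether $\F^*$ is at least a given rational is NP-hard when $\gamma=1/2$ and $\rho$ is the minimum of two spectral measures with explicitly given piecewise linear distortions.
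\end{enumerate}
\end{theorem}

All three parts use one construction. Let $m\ge3$ be an integer, now a free parameter, and put $M=3m+1$. Let $\theta\in(0,1]$ be rational and $x^\circ=1/(2+\theta)$. Let $\chi_0,\chi_\circ,\chi_1$ be the piecewise linear hat functions on $[0,1]$ for the nodes $0,x^\circ,1$: each equals one at its own node and zero at the other two. They sum to one, and $\chi_0\chi_1=0$. For a finite nonempty set $E$ of arrays $e=(e_{i0},e_{i1})_{i=1}^m\in[0,1]^{2m}$, define
\[
\Psi_E(x)=\sum_{i=1}^m\chi_\circ(x_i)+\max_{e\in E}\sum_{i=1}^m\big(e_{i0}\chi_0(x_i)+e_{i1}\chi_1(x_i)\big),\qquad x\in[0,1]^m.
\]

\begin{lemma}\label{lem:gadget}
Suppose that $\gamma\ge1/2$, that $(1+\theta)^M\le mH/64$, and that $\psi\in[0,m]$ is rational. There are spectral measures $\rho_e$, with piecewise linear distortions affine in $e$, an MDP with $2m+3$ states, and a rational $J$, all constructible in polynomial time, with the following property. The one-step-memory policies are parametrized by $x\in[0,1]^m$, and for every $E$ their values under $\rho_E=\min_{e\in E}\rho_e$ satisfy
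\begin{equation}\label{eq:gadget}
(1-\gamma)\F^x=J+\lambda(x)\big(\psi-\Psi_E(x)\big),\qquad \lambda(x)\ge\frac{\theta}{72m^2}.
\end{equation}
\end{lemma}
\proof
\emph{The measures.} Put $\kappa=\theta/(2+\theta)$ and
\[
p_k=\frac{(1+\theta)^k-1}{(1+\theta)^M-1},\qquad 0\le k\le M.
\]
Successive gaps $p_k-p_{k-1}$ grow by the factor $1+\theta$, and the largest is at least $1/M$. Hence every gap is at least $64/(HmM)$.

Let $g_e$ interpolate linearly the values $g_e(p_k)=(k+\kappa\tilde e_k)/M$, where $\tilde e_{3i-2}=e_{i0}$ and $\tilde e_{3i}=e_{i1}$ for $1\le i\le m$, and all other $\tilde e_k$ are zero. Its increments lie in $[(1-\kappa)/M,(1+\kappa)/M]$, and $(1+\kappa)/(1-\kappa)=1+\theta$. Its slopes are therefore positive and nonincreasing. As $g_e(0)=0$ and $g_e(1)=1$, it defines a spectral measure $\rho_e$. For $y\in[0,1]$ we have
\begin{equation}\label{eq:g}
Mg_e\big(p_{3i-2}+y(p_{3i}-p_{3i-2})\big)=3i-2+2y+\kappa\big(\chi_\circ(y)+e_{i0}\chi_0(y)+e_{i1}\chi_1(y)\big).
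\end{equation}
It suffices to check this at $y=0,x^\circ,1$. These points correspond to $p_{3i-2},p_{3i-1},p_{3i}$, and $2x^\circ+\kappa=1$.

\emph{The MDP.} Set
\[
\beta=1-\frac{3(m+1)}{2M}-\frac{\kappa\psi}{mM}\ge\frac14,\qquad
\tau=\frac{2(1-\gamma^2)}{\gamma^2\beta mM}\le\frac{64}{HmM}.
\]
There is an initial state $o$ and an absorbing state, each with one action and reward zero. From $o$ the process moves to one of the following states.
\begin{itemize}
\item For $0\le i\le m$, state $\mathsf f_i$ has probability $p_{3i+1}-p_{3i}$. Its single action pays $i/m$ and returns to $o$.
\item For $1\le i\le m$, state $\mathsf c_i$ has probability $p_{3i}-p_{3i-2}$. Its low action pays $(i-1)/m$ and returns to $o$. Its high action pays $i/m$, leads to absorption with probability $\tau/(p_{3i}-p_{3i-2})\le1$, and otherwise returns to $o$.
\end{itemize}
Only the rule used after $o$ matters. Let $x_i$ be its probability of the low action at $\mathsf c_i$, let $\mu_x$ be the resulting reward law, and put $N=\sum_i(1-x_i)$.

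\emph{The value.} On $[(i-1)/m,i/m)$, the distribution function of $\mu_x$ equals $p_{3i-2}+x_i(p_{3i}-p_{3i-2})$. Equations \eqref{eq:spectral} and \eqref{eq:g} give
\[
\rho_E(\mu_x)=\beta+\frac{2N+\kappa(\psi-\Psi_E(x))}{mM}.
\]
The next reward is surely zero, and the process returns to $o$ with probability $1-\tau N$. Thus $W^x(o)=\rho_E(\mu_x)+\gamma^2(1-\tau N)W^x(o)$. Put $A=1+2N/(\beta mM)$, which lies in $[1,2]$. The choice of $\tau$ gives $1-\gamma^2(1-\tau N)=(1-\gamma^2)A$, so
\[
W^x(o)=\frac{\beta}{1-\gamma^2}+\frac{\kappa(\psi-\Psi_E(x))}{(1-\gamma^2)AmM}.
\]
Since $\F^x=\gamma W^x(o)$, equation \eqref{eq:gadget} holds with $J=\gamma\beta/(1+\gamma)$ and $\lambda(x)=\gamma\kappa/((1+\gamma)AmM)$. The bound on $\lambda$ follows from $\gamma/(1+\gamma)\ge1/3$, $\kappa\ge\theta/3$, $A\le2$ and $M\le4m$.
\endproof

\emph{Proof of Theorem \ref{thm:lower}:}
By Theorem \ref{thm:contraction}, $\F^*=\max_x\F^x$ in each construction below. The value of a returned policy can be computed with one more evaluation of $\rho$, so it suffices to treat value estimation.

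(a) Take $m=\lfloor\sqrt{L/\epsilon}/600\rfloor$, $\theta=600m\epsilon$ and $\psi=m$. Then $\theta\le\sqrt{L\epsilon}\le1$ and $\theta M\le L/150$. For small $\epsilon_0$ we have $m\ge\epsilon^{-1/2}/1200\ge3$, and hence $\ln(mH/64)\ge L/3-12\ge L/150$. So Lemma \ref{lem:gadget} applies.

Identify $v\in\{0,1\}^m$ with the array $e_{ij}=\mathbf 1\{v_i=j\}$. Let $E$ consist of all these arrays. For $y\in\{0,1\}^m$, let $E_y$ consist of those at Hamming distance at least $m/4$ from $y$. Then $\Psi_E\equiv m$, whereas $\Psi_{E_y}(y)\le3m/4$. By \eqref{eq:gadget}, the normalized optimum is $J$ under $\rho_E$, and at least $J+\theta/(288m)>J+2\epsilon$ under $\rho_{E_y}$.

Suppose that the algorithm makes at most $K$ calls. Fix its random bits and run it with $\rho_E$. For each queried law, select one $v$ attaining the minimum that defines $\rho_E$. The run with $\rho_{E_y}$ is identical unless some selected $v$ lies within distance less than $m/4$ of $y$. For uniformly random $y$, Hoeffding's inequality bounds the probability of this event by $K\exp(-m/8)$. The output is at most $J+\epsilon$ with probability at least $2/3$ under $\rho_E$, and at most $1/3$ under each $\rho_{E_y}$. Hence $K\ge\exp(m/8)/3$.

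(b) Take a formula as in Gap-ETH, with $m$ large and $C$ clauses, so that $m\le3C\le Dm$. Set $\gamma=1/2$, $\theta=\lfloor\ln(m/32)\rfloor/M$ and $\psi=2C/D$. Lemma \ref{lem:gadget} applies.

Associate two arrays with each clause. The first is the sum, over its three literals, of the unit array at position $(i,j)$, where $i$ is the variable and $j$ is the value that falsifies the literal. The second is $2/3$ times the sum, over its three literals, of the unit arrays at $(i,0)$ and $(i,1)$. Let $E$ consist of all arrays obtained by choosing one array per clause, summing, and dividing by $D$. Their entries lie in $[0,1]$. Because $\rho_e(\mu)$ is affine in $e$, the minimum over $E$ can be taken clause by clause. Thus $\rho_E$ can be evaluated in polynomial time.

For a literal on variable $i$, let $t$ and $f$ be the values $\chi_j(x_i)$ at its satisfying and falsifying $j$, respectively. Then $\chi_\circ(x_i)=1-t-f$. With inner sums running over the literals of a clause, the occurrence bound gives
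\begin{align*}
D\,\Psi_E(x)&\ge\sum_{\text{clauses}}\Big[\sum(1-t-f)+\max\Big\{\sum f,\ \tfrac23\sum(t+f)\Big\}\Big]\\
&\ge\sum_{\text{clauses}}\max\Big\{3-\sum t,\ 2\Big\},
\end{align*}
with equality throughout for binary $x$. If the formula is satisfiable, then $\min_x\Psi_E(x)=\psi$, and the normalized optimum is $J$.

Suppose instead that every assignment violates at least $\zeta C$ clauses. Given $x$, round $x_i$ to $1$ if $x_i>x^\circ$ and to $0$ otherwise. Each literal falsified by this assignment has $t=0$, so $\Psi_E(x)\ge\psi+\zeta C/D$. The normalized optimum is then at most $J-\zeta\theta/(216Dm)$.

We may assume that $\zeta$ is rational. Accuracy $\epsilon=\zeta\theta/(500Dm)$ separates the two cases. Since $\epsilon=\Theta(m^{-2}\log m)$, we have $\sqrt{L/\epsilon}=\Theta(m)$. The supposed algorithm would distinguish the cases in time $2^{o(m)}$, contradicting Gap-ETH.

(c) Take an instance of the NP-complete problem \textsc{Partition}. Scale its weights to $w_i\in[0,1]$, and pad with zeros so that $m\ge100$. Set $\gamma=1/2$, $\theta=1/M$ and $\psi=\frac12\sum_iw_i$. Lemma \ref{lem:gadget} applies because $(1+\theta)^M<3\le m/32$. Let $E$ consist of the two arrays $(w_i,0)_i$ and $(0,w_i)_i$. A maximum is at least an average, so
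\[
\Psi_E(x)\ge\psi+\sum_i(1-w_i/2)\,\chi_\circ(x_i).
\]
Thus $\Psi_E(x)\le\psi$ forces $x$ to be binary. For binary $x$, $\Psi_E(x)$ is the weight of the heavier part of the corresponding partition. By \eqref{eq:gadget}, $(1-\gamma)\F^*\ge J$ exactly when the weights split evenly. \hfill$\blacksquare$

In each part the favorable case is witnessed by a binary $x$, so the lower bounds also hold when only deterministic policies are admitted.

\section{CONCLUSIONS}
We extended the risk-neutral reformulation and contraction theorem of \cite{yushen} from mean-CVaR to all law-invariant coherent one-step measures, and obtained a convergent Q-learning iteration. Every spectral measure admits an exact algorithm that is strongly polynomial at a fixed discount factor, while the minimum of two spectral measures already gives an NP-hard problem. For the whole class, at any fixed $\gamma\ge1/2$, the optimal exponent in the number of risk evaluations has order $\sqrt{\epsilon^{-1}\log(1/\epsilon)}$.

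Our lower bounds are worst-case statements over the risk measure. Classifying the individual non-spectral measures that admit exact polynomial algorithms remains open. It would also be useful to find a version of Algorithm \ref{alg:Q} with bounded memory and a finite-sample guarantee.

\begin{thebibliography}{99}
\bibitem{puterman} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem{artzner} P.~Artzner, F.~Delbaen, J.-M. Eber, and D.~Heath, ``Coherent measures of risk,'' \emph{Mathematical Finance}, vol.~9, 1999.
\bibitem{bauerle} N.~B\"auerle and A.~Glauner, ``Minimizing spectral risk measures applied to Markov decision processes,'' \emph{Mathematical Methods of Operations Research}, vol.~94, 2021.
\bibitem{ruszczynski} A.~Ruszczy\'nski, ``Risk-averse dynamic programming for Markov decision processes,'' \emph{Mathematical Programming}, vol.~125, 2010.
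\bibitem{mortensen} O.~Mortensen and M.~S. Talebi, ``On the sample complexity of discounted reinforcement learning with optimized certainty equivalents,'' arXiv:2605.21763, 2026.
\bibitem{homem} T.~Homem-de-Mello and B.~K. Pagnoncelli, ``Risk aversion in multistage stochastic programming: A modeling and algorithmic perspective,'' \emph{European Journal of Operational Research}, vol.~249, 2016.
\bibitem{yushen} X.~Yu and S.~Shen, ``Risk-averse reinforcement learning via dynamic time-consistent risk measures,'' in \emph{IEEE Conference on Decision and Control}, 2022; arXiv:2301.05981.
\bibitem{rockafellar} R.~T. Rockafellar and S.~Uryasev, ``Conditional value-at-risk for general loss distributions,'' \emph{Journal of Banking \& Finance}, vol.~26, 2002.
\bibitem{yuying1} X.~Yu and L.~Ying, ``On the global convergence of risk-averse policy gradient methods with expected conditional risk measures,'' in \emph{International Conference on Machine Learning}, 2023.
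\bibitem{yuying2} X.~Yu and L.~Ying, ``On the global convergence of risk-averse natural policy gradient methods with expected conditional risk measures,'' arXiv:2301.10932.
\bibitem{khatami} M.~Khatami, T.~Silva, B.~K. Pagnoncelli, and L.~Ntaimo, ``Risk-averse multistage stochastic programs with expected conditional risk measures,'' \emph{Computers \& Operations Research}, 2024.
\bibitem{follmer} H.~F\"ollmer and A.~Schied, \emph{Stochastic Finance: An Introduction in Discrete Time}, 3rd ed. De Gruyter, 2011.
\bibitem{jouini} E.~Jouini, W.~Schachermayer, and N.~Touzi, ``Law invariant risk measures have the Fatou property,'' \emph{Advances in Mathematical Economics}, vol.~9, 2006.
\bibitem{acerbi} C.~Acerbi, ``Spectral measures of risk: A coherent representation of subjective risk aversion,'' \emph{Journal of Banking \& Finance}, vol.~26, 2002.
\bibitem{delage} E.~Delage, D.~Kuhn, and W.~Wiesemann, ``\,`Dice'-sion-making under uncertainty: When can a random decision reduce risk?'' \emph{Management Science}, vol.~65, 2019.
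\bibitem{mao} T.~Mao and R.~Wang, ``Risk aversion in regulatory capital principles,'' \emph{SIAM Journal on Financial Mathematics}, vol.~11, 2020.
\bibitem{dentcheva} D.~Dentcheva and A.~Ruszczy\'nski, ``Optimization with stochastic dominance constraints,'' \emph{SIAM Journal on Optimization}, vol.~14, 2003.
\bibitem{haskell} W.~B. Haskell and R.~Jain, ``Stochastic dominance-constrained Markov decision processes,'' \emph{SIAM Journal on Control and Optimization}, vol.~51, 2013.
\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, vol.~8, 1958.
\bibitem{bertsekas} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem{ye} Y.~Ye, ``The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate,'' \emph{Mathematics of Operations Research}, vol.~36, 2011.
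\bibitem{asadi} A.~Asadi, K.~Chatterjee, E.~Goharshady, M.~Karrabi, A.~Montaseri, and C.~Pagano, ``Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs,'' arXiv:2601.23229, 2026.
\bibitem{zhong} H.~Zhong and Y.~Ye, ``Linear programming representations and strongly polynomial algorithms for robust Markov decision processes,'' arXiv:2610.02131, 2026.
\bibitem{wangyu} R.~Wang and J.~Yu, ``Submodular risk measures,'' arXiv:2603.01232, 2026.
\bibitem{devanur} N.~R. Devanur, S.~Dughmi, R.~Schwartz, A.~Sharma, and M.~Singh, ``On the approximation of submodular functions,'' arXiv:1304.4948, 2013.
\bibitem{goemans} M.~X. Goemans, S.~Gupta, and P.~Jaillet, ``Discrete Newton's algorithm for parametric submodular function minimization,'' in \emph{Integer Programming and Combinatorial Optimization}, 2017.
\bibitem{schrijver} A.~Schrijver, ``A combinatorial algorithm minimizing submodular functions in strongly polynomial time,'' \emph{Journal of Combinatorial Theory, Series B}, vol.~80, 2000.
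\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{bronshtein} E.~M. Bronshtein, ``$\varepsilon$-entropy of convex sets and functions,'' \emph{Siberian Mathematical Journal}, vol.~17, 1976.
\bibitem{sidford} A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye, ``Variance reduced value iteration and faster algorithms for solving Markov decision processes,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2018.
\bibitem{dinur} I.~Dinur, ``Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover,'' \emph{Electronic Colloquium on Computational Complexity}, TR16-128, 2016.
\bibitem{manurangsi} P.~Manurangsi and P.~Raghavendra, ``A birthday repetition theorem and complexity of approximating dense CSPs,'' in \emph{International Colloquium on Automata, Languages, and Programming}, 2017.
\bibitem{papadimitriou} C.~H. Papadimitriou and M.~Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{Journal of Computer and System Sciences}, vol.~43, 1991.
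\end{thebibliography}

\end{document}
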